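# Asymptotic Approximability of Min-Sum Open Shop and Data Migration

Claude

*Autonomous unpublished manuscript*

**Abstract.** In data migration, transfers between pairs of disks are scheduled without preemption, one at a time per disk, so as to minimize the weighted sum of the disks' completion times. Open shop scheduling is the case where no transfer joins two disks of positive weight. We show that open shop has an asymptotic approximation scheme for an arbitrary number of machines. For every fixed $\epsilon>0$, a randomized polynomial-time algorithm achieves expected cost $(1+\epsilon)\mathrm{OPT}+c_\epsilon\sum_v w_v\mu_v$, where $\mu_v$ is the largest total length of the transfers between $v$ and any one other disk. For general data migration we achieve the factor $1+1/\sqrt2+\epsilon$ with the same additive term. We also prove that in the general problem some factor above 1 remains NP-hard to achieve, however small the additive term is compared with the optimum.

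**Key words.** approximation schemes, data migration, open shop, randomized rounding, scheduling problems

## 1. Introduction.

Approximation algorithms for min-sum scheduling often have two stages. The first assigns each job a label, which estimates its completion time in an optimal solution. The second schedules the work greedily in label order. Mestre [16] showed that for data migration with unit lengths, labels computed by an adaptive local-ratio procedure give a factor of $1+\phi\approx2.618$, and that this is tight for his algorithm.

Each stage loses a constant factor. A fractional solution may spread the completion of a job over a long period, and replacing that period by one label costs up to a factor of 2. Greedy scheduling then pays separately for the two endpoints of each transfer. Neither loss vanishes when transfers are short compared with completion times, as they are in a large system that moves a little data between many pairs of disks.

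This paper asks how much of the loss is necessary in that regime. For open shop none of it is, even with arbitrary lengths and no preemption. For general data migration some of it is, but the factor is well below 2.

**1.1. Our results.** An instance is a transfer multigraph with a positive integer length $p_e$ on each edge and a weight $w_v\ge0$ on each vertex. Each edge must be processed in one uninterrupted interval, and edges with a common endpoint may not overlap. The completion time $C_v$ is the time at which the last edge at $v$ ends, and the cost is $\sum_v w_vC_v$. We call the instance an *open shop* if no edge joins two vertices of positive weight; those vertices are the *jobs*. Let $d_v$ be the total length of the edges at $v$, and let $\mu_v$ be the largest total length of the edges between $v$ and a single neighbor.

Our main result (Theorem 4.1) is a randomized algorithm for open shop with expected cost at most
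$$(1+\epsilon)\,\mathrm{OPT}+c_\epsilon\sum_v w_v\mu_v .$$
It runs in polynomial time for every fixed $\epsilon$. The constant $c_\epsilon$ does not depend on the number of machines, the number of jobs, or the range of the lengths. The bound also holds against the optimal *preemptive* schedule, and on simple graphs it allows release dates.

Each job is charged only for its own longest operation, however long the other operations on its machines are. Thus we get a $(1+2\epsilon)$-approximation whenever $\mu_v\le(\epsilon/c_\epsilon)d_v$ for every job, or more generally whenever operations are short on average compared with completion times. Some additive term is needed, because open shop is APX-hard [12].

For arbitrary transfer multigraphs without release dates, we obtain the factor $1+1/\sqrt2+\epsilon\approx1.708$ with the same additive term (Theorem 4.4). This factor cannot be lowered to $1+\epsilon$ unless $\mathrm{NP}\subseteq\mathrm{BPP}$. Indeed, a fixed factor $\gamma>1$ is NP-hard to achieve on simple bipartite graphs with unit lengths and arbitrarily large minimum degree (Theorem 5.1).

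The main algorithm lets each job draw a complete timetable from a linear program, independently of the other jobs. Machines are then loaded correctly on average. The difficulty is that a job with many tiny operations will find some of its machines overloaded, and one failed operation delays the whole job. We resolve all conflicts so that an operation fails with probability *quadratic* in its own relative length. These probabilities can be summed over any number of operations.

The guarantees above are asymptotic and do not improve the worst-case ratios for long transfers. As a complement, Appendix A gives a 2-approximation, with no additive term, for unit-length open shop on multigraphs.

**1.2. Related work on data migration.** For unit lengths, Kim [13] and Gandhi and Mestre [9] gave 3-approximations, and Mestre [16] obtained $1+\phi$. The closest result to ours is by Rohwedder and Schnaars [20]. For unit lengths and arbitrary groups of edges in a multigraph, they achieve $(2+\epsilon)\mathrm{OPT}+O(1/\epsilon)\sum_v w_v$, and they deduce a 2.617-approximation for data migration. Their additive term does not grow with edge multiplicities, whereas ours does. Arbitrary groups include concurrent open shop, where no factor below 2 is possible unless P = NP [21].

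For arbitrary lengths, the best ratio we know of for data migration and open shop is 4.96, due to Gandhi et al. [8]. With preemption, $2+\epsilon$ is known for open shop [19] and for data migration [14]. For the makespan of an open shop, there is an approximation scheme for a fixed number $m$ of machines [23]. Also, the maximum machine load is attainable once it exceeds the longest operation by a factor of order $m$ [5].

We use several known ideas: interval-indexed linear programs [11], randomized rounding with size-dependent alteration [2], a vertex partition of Lovász [15], and the slowing down of a fractional schedule [22, 19]. The greedy argument in Lemma 4.3 is that of [9] and [16, Lemma 2.1].

## 2. Algorithmic framework.

We assume that $G=(V,E)$ is simple and has no isolated vertices; section 6 treats multigraphs. We write $E(v)$ for the edges at $v$. The *load* of $v$ in a set of edges is the total length of those that meet $v$. An edge may have an integer release date $r_e\ge0$. A *fractional schedule* processes edges at nonnegative rates, with total rate at most 1 at each vertex. Every preemptive schedule is a fractional schedule.

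Fix $\epsilon\le1/4$ with $1/\epsilon$ an integer. The letter $c$ denotes a constant that depends only on $\epsilon$ and may change from line to line. Put $t_i=(1+\epsilon)^i$ for every integer $i$. The *windows* are $I_0=(0,1]$ and $I_i=(t_{i-1},t_i]$ for $i\ge1$, and $L_i$ is the length of $I_i$. Let $s$ be the least integer with $(1+\epsilon)^{s-1}\ge\epsilon^{-2}$. Then for all $i\ge0$,
$$t_{i-s}\le\epsilon^2t_{i-1}\le\epsilon L_i. \tag{2.1}$$

Let $H$ be the least index with $t_H\ge\max_e r_e+\sum_e p_e$. Some optimal schedule ends by time $t_H$. In the following program, $y_{v,k}$ indicates that $v$ completes in window $k$, and $z_{e,i}$ is the fraction of $e$ processed in window $i$. The variable $x^v_{e,k,i}$ stands for their product. The indices range over $v\in V$, $e\in E(v)$, and $0\le i\le k\le H$.

$$\text{(LP1)}\qquad \min\ \sum_v w_v\sum_k t_k\,y_{v,k}$$
subject to $x,y,z\ge0$, to $\sum_k y_{v,k}=1$ for all $v$, to $z_{e,i}=0$ whenever $t_i\le r_e$, and to
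$$\sum_{i\le k}x^v_{e,k,i}=y_{v,k}\qquad\forall\,v,e,k, \tag{2.2}$$
$$\sum_{e\in E(v)}p_e\,x^v_{e,k,i}\le L_i\,y_{v,k}\qquad\forall\,v,k,i, \tag{2.3}$$
$$\sum_{k\ge i}x^v_{e,k,i}=z_{e,i}\qquad\forall\,v,e,i. \tag{2.4}$$

The program has polynomial size. Fix an optimal solution, and put
$$C^*_v=\sum_k t_ky_{v,k},\qquad Y_v(k)=\sum_{k'\le k}y_{v,k'},\qquad \mathrm{LP}=\sum_v w_vC_v^*.$$

LEMMA 2.1. *We have $\mathrm{LP}\le(1+\epsilon)\mathrm{OPT}$, even if $\mathrm{OPT}$ is the preemptive optimum. If $y_{v,k}>0$, then $t_k\ge d_v$. Moreover, for every vertex $u$ and all $i,k$,*
$$\sum_{e\in E(u)}p_ez_{e,i}\le L_i\qquad\text{and}\qquad\sum_{uv\in E(u)}p_{uv}\max\{Y_u(k),Y_v(k)\}\le t_k. \tag{2.5}$$

*Proof.* Any fractional schedule that ends by $t_H$ gives a feasible solution. Completion times are at least 1, so rounding them up to the end of a window costs a factor of at most $1+\epsilon$.

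Summing (2.3) over $i\le k$ and using (2.2) gives $d_vy_{v,k}\le t_ky_{v,k}$. Summing (2.3) over $k$ gives the first part of (2.5). By (2.2) and (2.4),
$$\sum_{i\le k}z_{e,i}\ge Y_v(k)\quad\text{for each endpoint $v$ of $e$}. \tag{2.6}$$
The second part of (2.5) follows by summing the first over $i\le k$. ∎

The *median* of $v$ is $m_v=\min\{k:Y_v(k)\ge1/2\}$, and the median of an edge $e=uv$ is $m_e=\min\{m_u,m_v\}$. Markov's inequality gives $t_{m_v}\le2C_v^*$, so by (2.1),
$$t_{m_v-s}\le\epsilon C^*_v. \tag{2.7}$$
An event concerning an edge $e$ is *rare* if its probability is at most $c\,(p_e/t_{m_e})^2$.

DEFINITION 2.2. *A* plan *randomly assigns to each edge $e$ either a window $i_e$ with $t_{i_e}>r_e$ or no window, subject to two conditions.*

(i) *For each edge, receiving no window is rare.*

(ii) *For each vertex $u$ there is a random variable $\Theta_u$ such that, given $\Theta_u$, the assignments of the edges in $E(u)$ are independent and $\sum_{e\in E(u)}p_e\Pr[i_e=i\mid\Theta_u]\le L_i$ for all $i$.*

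*The* target *$T_v$ is the maximum of $d_v$ and the values $t_{i_e}$ of the assigned edges $e\in E(v)$.*

All our plans use polynomially many windows. They can be sampled in polynomial time, and the probabilities in (ii) can be computed along with the sample.

Two lemmas turn a plan into a schedule. They are proved in section 3.

LEMMA 2.3 (trimming). *Let $X_e$, $e\in F$, be independent 0-1 random variables with known means, and suppose $\sum_e p_e\mathbb E[X_e]\le L$. After seeing their values, we can reject some of the edges with $X_e=1$ so that the other edges with $X_e=1$ have total length at most $(1+\epsilon)L$. Each edge $e$ is rejected with probability at most $c\,(p_e/L)^2$.*

LEMMA 2.4 (packing). *Given a simple graph with all loads at most $L$, a randomized polynomial-time algorithm schedules a subset of its edges without preemption in time $(1+\epsilon)L$. Each edge $e$ is omitted with probability at most $c\,(p_e/L)^2$.*

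We also use *dense* schedules, which start a waiting edge whenever both of its endpoints are idle. Until an edge ends, one of its endpoints is always busy. A dense schedule therefore takes at most twice the maximum load [3].

Algorithm 1 combines these tools. It stretches time by $\beta=1+8\epsilon$.

**Algorithm 1.** ROUND(plan).

1. Sample the plan.
2. Move each edge with $i_e\le m_e-2s$ to window $m_e-s$.
3. For each vertex $u$ and window $i$, apply Lemma 2.3, conditionally on $\Theta_u$, to the indicators that the edges of $E(u)$ are in window $i$. Use $L=(1+\epsilon)L_i$.
4. For each window $i$, apply Lemma 2.4 with $L=(1+\epsilon)^2L_i$ to the edges of that window that neither endpoint rejected. Run the result at the beginning of $\beta I_i$.
5. Call the edges not yet scheduled *leftovers*. For each $i$, run a dense schedule of the leftovers with $m_e=i-s$ in the last $4\epsilon L_i$ time units of $\beta I_i$.

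THEOREM 2.5. *For any plan,* ROUND *returns a feasible nonpreemptive schedule in which every vertex satisfies*
$$\mathbb E[C_v]\le\beta\,\big(\mathbb E[T_v]+\epsilon C_v^*\big)+c\,\mu_v .$$

*Proof.* We first check feasibility. Step 2 acts on each edge separately, so it preserves conditional independence. An edge moved into window $i$ comes from a window of index at most $i-s$. The expected load that the step adds to window $i$ at any vertex is therefore at most $t_{i-s}\le\epsilon L_i$. Hence step 3 is justified, and step 4 takes time at most $(1+\epsilon)^3L_i\le(1+4\epsilon)L_i$.

By (2.5), the edges with $m_e\le i-s$ have load at most $2t_{i-s}\le2\epsilon L_i$ at every vertex. So step 5 fits in the time given to it, and it does not overlap step 4.

For $i\ge1$, the interval $\beta I_i$ begins no earlier than $t_i$. Edges in window 0 have $r_e=0$, and step 2 only postpones edges. Thus step 4 respects release dates. So does step 5, since $r_e<t_{m_e}$ by (2.6).

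Next we show that being a leftover is rare. After step 2, an edge $e$ can lie only in a window $i>m_e-2s$. The probability that it is rejected or omitted is therefore at most
$$\sum_{i\ge0,\ i>m_e-2s}3c\,(p_e/L_i)^2 .$$
Since $L_i\ge\epsilon t_{i-1}$, this is bounded by a geometric series with sum $c\,(p_e/t_{m_e})^2$. Receiving no window is rare by definition.

Now fix $v$. By (2.7), every edge at $v$ that is not a leftover ends by $\beta(T_v+\epsilon C_v^*)$. A leftover $e$ ends by $\beta t_{m_e+s}$, which can exceed $\beta T_v$ only if $t_{m_e+s}>d_v$. The expected extra delay is thus at most
$$\sum_{\substack{e\in E(v)\\ t_{m_e+s}>d_v}}\beta\,t_{m_e+s}\cdot c\,\frac{p_e^2}{t_{m_e}^2}\ \le\ c\sum_{e\in E(v)}\frac{p_e^2}{d_v}\ \le\ c\,\mu_v .\qquad ∎$$

## 3. Trimming and packing.

We use the following consequence of Bernstein's inequality. If $Z$ is a sum of independent variables in $[0,b]$, with $\mathbb E[Z]\le M$, then for $0<a\le M$,
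$$\Pr\big[Z\ge\mathbb E[Z]+a\big]\le\exp\big(-a^2/(3bM)\big). \tag{3.1}$$

Trimming gives each length class its own allowance, so that fluctuations among long edges cannot displace short ones.

*Proof of Lemma* 2.3. Edges longer than $L$ are always rejected; the claimed probability bound is trivial for them. For $j\ge0$, class $j$ consists of the edges with $2^{-j-1}L<p_e\le2^{-j}L$. Let $Z_j$ be the sum of $p_eX_e$ over this class. Reject all edges of the class with $X_e=1$ if
$$Z_j>\mathbb E[Z_j]+\epsilon\,2^{-j/4}L/7 .$$
Since $\sum_j2^{-j/4}<7$, the remaining edges have total length at most $(1+\epsilon)L$. By (3.1), class $j$ is rejected with probability at most $\exp(-\epsilon^22^{j/2}/147)\le c\,4^{-j-1}$. ∎

Edges of equal length can be packed by edge coloring. To handle unequal lengths, each vertex divides its time among the length classes, and an edge needs a time at which both endpoints serve its class. We guarantee that such times exist by identifying the time axis with a cube and letting neighbors divide the cube along different coordinates.

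*Proof of Lemma* 2.4. Scale so that $L=1$. Put $\eta=\epsilon/10$ and $K=1/\eta$.

*Coordinates.* Start with any map $\kappa:V\to\{1,\dots,K\}$, and call an edge *internal* if its endpoints have the same value. While some vertex has internal load above $2\eta$, give it a value for which its internal load is at most $\eta$. Such a value exists by averaging. Each change lowers the total internal length by more than $\eta$, so there are at most $K|V|$ changes. We then schedule the internal edges densely, in time $4\eta$, and remove them. It suffices to handle the other edges in time $(1+\eta)^4$, because $(1+\eta)^4+4\eta\le1+\epsilon$.

*Classes.* Round each length up to an integer power $q$ of $1+\eta$, which we call the class of the edge. Let $g_q$ be the smallest integer power of 2 that is at least $q^{1/(2K)}$. Choose a constant $0<\delta\le\eta^2/4$ so small that
$$\sum_{q\le\delta}g_q\le\frac{\eta}{1+\eta}.$$
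This is possible since $g_q<2q^{1/(2K)}$ and the series is geometric. Omit all edges of classes $q>\delta$. Their lengths exceed a constant, so the lemma allows this.

*Shares.* Let $n_{v,q}$ be the number of remaining edges of class $q$ at $v$. Let $a_{v,q}$ be $q\,n_{v,q}/(1+\eta)^2$ rounded up to a multiple of $g_q$. Since $\sum_q q\,n_{v,q}\le1+\eta$, we have $\sum_q a_{v,q}\le1$.

For each $v$, lay out consecutive half-open intervals $A_{v,q}\subseteq[0,1)$ of lengths $a_{v,q}$, starting at 0, in decreasing order of $q$. Each $g_q$ divides the earlier ones, so $A_{v,q}$ is a union of dyadic intervals of length $g_q$.

Each vertex $v$ independently draws a map $\sigma_v$ of $[0,1)$ that flips each binary digit with probability $1/2$. Only polynomially many digits matter. This map permutes the dyadic intervals of each length, and it sends any fixed one to a uniformly random one.

*Cubes.* A dyadic subcube of $[0,1)^K$ with side $g$ is described by $K$ bit strings. Interleaving them gives a dyadic interval of length $g^K$; this is the usual Z-order. Disjoint cubes, even of different sizes, give disjoint intervals. After scaling, each cube of side $g$ corresponds to a time interval of length $(1+\eta)^4g^K$.

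An edge $uv$ of class $q$ chooses a cube of side $g_q$ as follows, with all choices independent.

- In coordinate $\kappa(u)$, it takes a uniformly random dyadic interval of length $g_q$ in $A_{u,q}$ and applies $\sigma_u$.
- In coordinate $\kappa(v)$, it does the same with $A_{v,q}$ and $\sigma_v$.
- In every other coordinate, it takes a uniformly random dyadic interval of length $g_q$.

Put $M_q=(1+\eta)^2g_q^K/q$, so that $M_q\ge q^{-1/2}\ge2/\eta$. Omit an edge of class $q$ if, at one of its endpoints, more than $(1+\eta)M_q$ other edges of class $q$ chose the same cube.

*The schedule.* The surviving edges of class $q$ in a given cube form a simple graph of maximum degree at most $(1+\eta)M_q+1$. By Vizing's theorem, a simple graph of maximum degree $\Delta$ can be split into $\Delta+1$ matchings in polynomial time [24, 17]. Running these matchings one after another takes time at most
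$$q\big((1+\eta)M_q+2\big)\le q(1+\eta)^2M_q=(1+\eta)^4g_q^K ,$$
so they fit in the interval of the cube. We do this for every class and every cube chosen by that class.

Consider two surviving edges at a vertex $u$. If they have the same class and the same cube, they lie in different matchings. If they have the same class and different cubes, their cubes are disjoint. If they have different classes $q$ and $q'$, their cubes are disjoint in coordinate $\kappa(u)$, since $\sigma_u(A_{u,q})$ and $\sigma_u(A_{u,q'})$ are disjoint. Hence the schedule is feasible.

*The probability of omission.* Fix $u$ and $q$, and condition on $\sigma_u$. The edges of class $q$ at $u$ lead to distinct neighbors, whose maps are independent. Their cubes are therefore independent. Each is uniform among the $a_{u,q}/g_q^K$ cubes whose coordinate $\kappa(u)$ lies in $\sigma_u(A_{u,q})$.

Given the cube of one of these edges, the expected number of the others in that cube is at most $n_{u,q}g_q^K/a_{u,q}\le M_q$. Applying (3.1) at both endpoints, an edge $e$ of class $q$ is omitted with probability at most
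$$2\exp(-\eta^2M_q/3)\le2\exp(-\eta^2q^{-1/2}/3)\le c\,p_e^2 .\qquad ∎$$

## 4. Choosing a plan.

By Theorem 2.5, it remains to find a plan with small targets. In an open shop each edge belongs to at most one job, so that job can choose the edge's window.

THEOREM 4.1. *For every fixed $\epsilon>0$, there is a randomized polynomial-time algorithm for nonpreemptive open shop with release dates whose expected cost is at most*
$$(1+\epsilon)\,\mathrm{OPT}+c_\epsilon\sum_v w_v\mu_v .$$
*Here $c_\epsilon$ depends only on $\epsilon$, and $\mathrm{OPT}$ may be taken to be the preemptive optimum.*

*Proof.* Each job $v$ independently draws $k_v=k$ with probability $y_{v,k}$. Given $k_v=k$, each edge $e\in E(v)$ independently draws window $i\le k$ with probability $x^v_{e,k,i}/y_{v,k}$. An edge that meets no job independently draws window $i$ with probability $z_{e,i}$. By (2.4), $\Pr[i_e=i]=z_{e,i}$ for every edge. In particular, $t_{i_e}>r_e$.

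For a job $v$, condition (ii) of Definition 2.2 holds with $\Theta_v=k_v$, by (2.3). At any other vertex, the edges lead to distinct neighbors, so their windows are independent. There condition (ii) holds without conditioning, by (2.5). Every edge receives a window, so we have a plan.

Every job has $T_v\le t_{k_v}$, and hence $\mathbb E[T_v]\le C_v^*$. Theorem 2.5 and Lemma 2.1 bound the expected cost by $\beta(1+\epsilon)^2\,\mathrm{OPT}+c\sum_v w_v\mu_v$. Rescaling $\epsilon$ completes the proof. ∎

In a general instance, the two endpoints of an edge may ask for different windows. We construct two plans and use the better one. For the rest of this section there are no release dates.

Both plans come from fractional schedules. Given such a schedule, let each of its edges independently draw window $i$ with probability equal to the fraction of the edge processed in $I_i$. Condition (ii) then holds, with $\Theta_u$ being the fractional schedule itself. If the edges at $v$ end by a time $f\ge d_v$, then $T_v\le(1+\epsilon)f$.

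Let $D=\sum_v w_vd_v$. By Lemma 2.1, $D\le\mathrm{LP}$, and we may assume $D>0$. The first plan is good when $D$ is large.

LEMMA 4.2. *There is a plan with $\sum_v w_vT_v\le(1+\epsilon)\big(\mathrm{LP}+\sqrt{\mathrm{LP}^2-D^2}\big)$.*

*Proof.* For $\lambda\in(0,1]$, put
$$k_v(\lambda)=\min\{k:Y_v(k)\ge\lambda\},\qquad g(\lambda)=\sum_v w_v\,t_{k_v(\lambda)} .$$
Process $e$ at rate $p_ez_{e,i}/L_i$ throughout the interval $I_i/\lambda$, for each $i$, stopping once $e$ is complete. By (2.5) this is a fractional schedule. By (2.6), the edges at $v$ end by $t_{k_v(\lambda)}/\lambda$, which is at least $d_v$. The resulting plan has $\sum_v w_vT_v\le(1+\epsilon)g(\lambda)/\lambda$.

The minimum $\Lambda$ of $g(\lambda)/\lambda$ is attained at one of the values $Y_v(k)$, so we can compute it. For all $\lambda$ we have $g(\lambda)\ge\max\{D,\Lambda\lambda\}$, and also $\Lambda\ge D$. Therefore
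$$\mathrm{LP}=\int_0^1g(\lambda)\,d\lambda\ \ge\ \frac{\Lambda}{2}+\frac{D^2}{2\Lambda}.$$
This rearranges to $(\Lambda-\mathrm{LP})^2\le\mathrm{LP}^2-D^2$. ∎

The second plan is good when $D$ is small.

LEMMA 4.3. *There is a plan with $\sum_v w_v\mathbb E[T_v]\le(1+\epsilon)^3(\mathrm{LP}+D)$.*

*Proof.* Every vertex $v$ independently draws an index $k$ with probability $y_{v,k}$ and sets $k_v=\max\{k,m_v-s\}$. Then $t_{k_v}\ge d_v$ and $\Pr[k_v\le k]\le Y_v(k)$. By (2.7), $\mathbb E[t_{k_v}]\le(1+\epsilon)C_v^*$.

For each vertex $u$ and each $k\le H$, apply Lemma 2.3 to $E(u)$ with $L=t_k$, where $X_{uv}$ indicates that $k_v\le k$. Its hypothesis follows from (2.5). An edge rejected in any of these applications receives no window. An edge $e$ can be rejected only for $k\ge m_e-s$, so summing a geometric series shows that this event is rare.

Order the vertices by nondecreasing $k_v$, and order the surviving edges by their earlier endpoint. Build a preemptive schedule that, at every moment, scans the unfinished edges in this order and runs each one whose endpoints are both still free.

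Consider a surviving edge $uv$. It waits only while an earlier edge at $u$ or $v$ is running. The edges at $v$, including $uv$, have total length at most $d_v$. We claim that the earlier edges at $u$ have total length at most $(1+\epsilon)t_{k_v}$.

- If $u$ precedes $v$, then $d_u\le t_{k_u}\le t_{k_v}$.
- If $v$ precedes $u$, then every earlier edge $uv'$ has $k_{v'}\le k_v$ and survived the trimming for $u$ and $k_v$.

This proves the claim, so all surviving edges at $v$ end by $(1+\epsilon)t_{k_v}+d_v$. Converting the schedule into a plan and taking expectations gives the lemma. ∎

THEOREM 4.4. *For every fixed $\epsilon>0$, there is a randomized polynomial-time algorithm for nonpreemptive data migration without release dates whose expected cost is at most*
$$\Big(1+\frac1{\sqrt2}+\epsilon\Big)\mathrm{OPT}+c_\epsilon\sum_v w_v\mu_v .$$

*Proof.* Use Lemma 4.3 if $D\le\mathrm{LP}/\sqrt2$, and Lemma 4.2 otherwise. In both cases $\sum_v w_v\mathbb E[T_v]\le(1+\epsilon)^3(1+1/\sqrt2)\,\mathrm{LP}$. Apply Theorem 2.5 and Lemma 2.1, and rescale $\epsilon$. ∎

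## 5. A lower bound for general transfer graphs.

We now show that Theorem 4.1 does not extend to graphs with edges between weighted vertices.

THEOREM 5.1. *There is a constant $\gamma>1$ such that, for every fixed $N$, it is NP-hard to approximate data migration within $\gamma$ on simple bipartite graphs with unit lengths and minimum degree at least $N$.*

On these instances, $\sum_v w_v\mu_v\le\mathrm{OPT}/N$. So no additive term $c\sum_v w_v\mu_v$ permits a factor below $\gamma$, even in expectation, unless $\mathrm{NP}\subseteq\mathrm{BPP}$.

*Proof.* For some $\alpha\in(0,1)$, it is NP-hard to approximate the vertex cover number of a cubic graph within $1+\alpha$ [1]. Let $\Gamma$ be a cubic graph with $n$ vertices and vertex cover number $\tau$. It has $3n/2$ edges, and $\tau\ge n/2$. Put $J=\lceil56/\alpha\rceil$.

*Construction.* We describe a graph of *nodes* and *links*. In the transfer graph, each node becomes $N$ vertices, each with the weight of the node, and each link becomes a copy of $K_{N,N}$. *Period* $j$ consists of the time slots $(j-1)N+1,\dots,jN$. A link can be processed within any one period. Hence a proper coloring of the links by periods gives a schedule.

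To *block* a node $A$ in period $j$, link it to a new node $Q$. Link $Q$ to new nodes $P_1,\dots,P_{j-1}$, and give each $P_i$ another $j-2$ new neighbors of weight zero. The nodes $Q$ and $P_i$ are *heavy* and have weight $J^2$. Their degrees are $j$ and $j-1$, respectively.

The instance has the following nodes, together with their blocking gadgets.

- For each vertex $a$ of $\Gamma$, there is a node $R_a$ of weight 1, blocked in periods $4,\dots,J$.
- Each $R_a$ is linked to three private *auxiliary* nodes of weight zero, each blocked in periods $4,\dots,J^2$.
- For each edge $f$ of $\Gamma$, there is a node $S_f$ of weight zero, blocked in all of the periods $1,\dots,J$ except period 4.
- For each endpoint $a$ of $f$, there is a node $X_{f,a}$ of weight $J$, linked to $S_f$ and to $R_a$.

The transfer graph is simple and bipartite, with minimum degree at least $N$. Let $h$ be the sum of the degrees of the heavy nodes. It is at most $n$ times a constant depending only on $J$. We claim that
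$$h+\frac{3n}{2}+\tau\ \le\ \frac{\mathrm{OPT}}{J^2N^2}\ \le\ h+\frac{3n}2+\tau+\frac{14n}{J}. \tag{5.1}$$

*Upper bound.* In each gadget, put $AQ$ in period $j$ and $QP_i$ in period $i$. Put the other links of $P_i$ in the remaining periods below $j$. Every heavy vertex then completes at its degree, and together they cost $J^2N^2h$.

Let $U$ be a minimum vertex cover. For each edge $f$ of $\Gamma$, choose one endpoint in $U$. Number the three edges at each vertex $a$ by $\pi(f,a)\in\{1,2,3\}$.

If $a$ is chosen for $f$, put the links from $X_{f,a}$ to $R_a$ and $S_f$ in periods $\pi(f,a)$ and 4. Otherwise put them in periods $J+\pi(f,a)$ and $J+4$. Put the auxiliary links of $R_a$ in periods $1,2,3$ if $a\notin U$, and in periods $J^2+1,J^2+2,J^2+3$ if $a\in U$.

This coloring is proper. The nodes $X_{f,a}$ and $R_a$ together cost at most
$$N^2\Big(\frac{3n}{2}(J^2+8J)+\tau J^2+n(J+3)\Big),$$
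which gives the upper bound in (5.1).

*Lower bound.* Take any schedule, which we may assume has integer starting times. Let $\Phi$ be the sum of $C_v-d_v$ over the heavy vertices. For a node $A$ blocked in period $j$, a *hole* is a vertex of $A$ together with a slot of period $j$ in which that vertex does not process an edge of the corresponding link $AQ$. The number of these holes equals the number of edges of $AQ$ outside period $j$.

A vertex $v$ of $Q$ has at most $C_v-d_v$ edges after period $j$. If it has $k$ edges of $AQ$ before period $j$, then at least $k$ of its edges to the $P_i$ lie after period $j-1$. A vertex $v'$ of $P_i$ has at most $C_{v'}-d_{v'}$ edges after period $j-1$. Summing over all gadgets, there are at most $\Phi$ holes.

Call a vertex of $X_{f,a}$ *early* if it completes by the end of period $J$. Call a vertex of $R_a$ *early* if it completes by the end of period $J^2$. Let $\xi_{f,a}$ and $\rho_a$ be the fractions of early vertices in these nodes. For $f=ab$, write $\xi_f=\xi_{f,a}+\xi_{f,b}$.

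The node $S_f$ has $\xi_fN^2$ edges to early vertices. At most $N^2$ of them lie in period 4, and each of the others occupies a hole of $S_f$.

An early vertex of $R_a$ has $3N$ auxiliary edges and $N\sum_{f\ni a}\xi_{f,a}$ edges to early vertices of the nodes $X_{f,a}$. At most $3N$ of all these edges lie in the first three periods. Each of the others occupies a hole of $R_a$ or of an auxiliary node.

Distinct edges occupy distinct holes, so
$$\frac{\Phi}{N^2}\ \ge\ \sum_{f=ab}\Big(\max\{\xi_f-1,0\}+\rho_a\xi_{f,a}+\rho_b\xi_{f,b}\Big).$$

The heavy vertices cost $J^2(N^2h+\Phi)$. Each vertex of $X_{f,a}$ or $R_a$ that is not early costs at least $J^2N$. The total cost divided by $J^2N^2$ is therefore at least
$$h+\sum_a(1-\rho_a)+\sum_{f=ab}\Big(2-\xi_f+\max\{\xi_f-1,0\}+\rho_a\xi_{f,a}+\rho_b\xi_{f,b}\Big).$$

For fixed $\xi$ this expression is affine in $\rho$, so its minimum over $[0,1]^n$ is attained at a 0-1 vector. For that vector, let $U=\{a:\rho_a=0\}$. Each term of the last sum is at least 1, and it is at least 2 if $U$ does not cover $f$. The size of $U$ plus the number of uncovered edges is at least $\tau$. This proves (5.1).

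Finally, the right side of (5.1) is at most $bn$ for a constant $b$ independent of $N$. Put $\gamma=1+\alpha/(4b)$. By (5.1), a $\gamma$-approximation of $\mathrm{OPT}$ gives an upper estimate of $\tau$ with error at most $14n/J+(\gamma-1)bn\le\alpha n/2\le\alpha\tau$. ∎

## 6. Concluding remarks.

Without release dates, Theorems 4.1 and 4.4 extend to multigraphs. Merge parallel transfers into one edge whose length is their total length. An original schedule is a preemptive schedule of the merged instance, so Lemma 2.1 still applies, and $\mu_v$ becomes the quantity defined in section 1.1. Since lengths are integers, all starting times in our schedule can be rounded down without creating an overlap. For unit transfers the output is then a proper edge coloring, as in [16].

The obstruction of section 5 disappears if each transfer may be relayed through a spare disk of its own, in the spirit of the bypass nodes of [10]. Consider a simple graph with directed transfers and no release dates. Create a machine $v^+$ and a job $v^-$ of weight $w_v$ for every disk $v$. A transfer from $u$ to $v$ gives an operation $u^+v^-$, and a second operation of the same length between $u^-$ and a private machine. Every direct schedule gives an open shop schedule of equal cost.

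Conversely, take an open shop schedule. Let each disk $v$ first send its items to their spare disks, back to back, in the order used by $v^+$. Then let it fetch its incoming items as early as possible, in the order used by $v^-$. Each item reaches its spare disk no later than its operation ends, and $C_{v^-}\ge d_v$. Hence $v$ finishes by $C_{v^-}+\mu_v$, and the guarantee of Theorem 4.1 holds for relayed migration.

Our constant $c_\epsilon$ is large, at least exponential in $1/\epsilon$, and our algorithms solve a linear program. The request in [16] for a purely combinatorial algorithm is not addressed here. The main remaining question is the exact asymptotic threshold for direct migration, which lies between $\gamma$ and $1+1/\sqrt2$.

## Appendix A. A factor of 2 for unit-length open shop.

With many parallel edges, the additive term of Theorem 4.1 can dominate. For unit lengths, Galvin's stable matching method [7] gives a guarantee that does not depend on multiplicities. Cherniavskii et al. [4] recently applied that method, and a reversal of edge priorities, to coflow scheduling.

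THEOREM A.1. *Open shop on a multigraph with explicitly listed unit-length edges has a deterministic polynomial-time algorithm with cost at most $2\,\mathrm{OPT}-\sum_v w_v$.*

*Proof.* Edges that meet no job can be scheduled last, so assume every edge joins a job to a machine. Minimize $\sum_v w_v\bar C_v$ over variables $M_e$ and $\bar C_v$, subject to
$$\sum_{e\in F}M_e\ge\frac{|F|(|F|+1)}2\quad\text{for every machine $u$ and } F\subseteq E(u),$$
$$\sum_{e\in F}(\bar C_v-M_e)\ge\frac{|F|(|F|-1)}2\quad\text{for every job $v$ and } F\subseteq E(v).$$
These are Queyranne's inequalities [18], read forward in time at machines and backward at jobs. Every schedule satisfies them with $M_e$ equal to the slot of $e$, and they can be separated by sorting.

Given an optimal solution, let machines rank their edges by increasing $M_e$ and jobs by decreasing $M_e$, breaking ties arbitrarily. In each slot, process a stable matching of the remaining edges [6]. This is a matching in which every unmatched edge has a better-ranked matched edge at one of its endpoints.

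An edge $e$ with rank $a$ at its machine and rank $b$ at its job $v$ is then processed by slot $a+b-1$. Apply the constraints to the first $a$ edges of the machine and the first $b$ edges of the job. This gives $a\le2M_e-1$ and $b\le2(\bar C_v-M_e)+1$. Hence $C_v\le2\bar C_v-1$. ∎
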